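\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\hel}{\mathsf d}

\title{What Outages Cost: Optimal High-Probability Bounds on Reward Degradation under Sensor Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that loses sensors loses reward, and a deployment guarantee must bound that loss on individual runs. \citet{vogt2026} bound the fluctuation of the discounted loss in terms of the cost of a total blackout and the mixing time $\tau$ of the whole system. We determine the worst-case order of this fluctuation for every ergodic finite-state Markov failure process. Up to universal factors in its size and in the failure probability $\delta$, it equals the fluctuation of the discounted sensor downtime plus $m\min\{\sqrt{\tau H\ln(1/\delta)},H\}$, where $H$ is the effective horizon and $m$ is the \emph{average} cost of downtime per step. For the two-layer failure model we also give an explicit bound in which $\tau$ multiplies only $m$ and is absent from the term linear in $\ln(1/\delta)$. With reliable sensors and slow dynamics, this improves by polynomial factors on the earlier theorem and on general Bernstein inequalities for Markov chains. The main tool is a two-sided estimate of the Laplace transform of a nonnegative sum along a mixing chain.
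\end{abstract}

\section{Introduction}
Reinforcement learning (RL) agents in the field face two time scales. A dropped sensor may return within a few steps, while the controlled system may need thousands of steps to forget its state. A useful robustness guarantee should say which of the two governs the reward that is lost.

\citet{vogt2026} study the discounted loss $S$ of a smooth policy whose observations are masked by a Markov failure process. Their main theorem states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
S\le \E S+C_{\max}\min\left\{\sqrt{\frac{2\tau}{1-\gamma^2}\ln\frac2\delta}+\frac43\tau\ln\frac2\delta,\ \frac1{1-\gamma}\right\},
\end{equation}
and it bounds $\E S$ when states and masks are independent. Here $\gamma$ is the discount, $C_{\max}$ bounds the one-step cost of losing every sensor, and $\tau$ is the joint mixing time of state and mask. Their bound on the mean is attained. The deviation term, however, does not shrink as the sensors become reliable, and it merges the two time scales. We make three contributions.
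\begin{itemize}
\item \textit{An Explicit Two-Time-Scale Bound.} In the two-layer model, the coefficient of $\sqrt\tau$ is reduced from the blackout cost to the mean cost of downtime. The remaining terms involve only the sensor chains (Theorem~\ref{thm:explicit}).
\item \textit{The Optimal Deviation.} For every Markov failure process, we prove upper and lower bounds on the worst-case deviation that match up to universal constants, at all horizons and confidence levels (Theorem~\ref{thm:optimal}). The upper bounds let the state depend on past failures.
\item \textit{A Comparison Principle.} Along any uniformly mixing chain, a nonnegative sum fluctuates at most a constant times as much as a termwise larger sum, up to a correction that depends only on the means of the latter (Lemma~\ref{lem:compare}). This also covers agents with a history buffer.
\end{itemize}

\section{Related Work}
\textbf{Missing Observations in RL} Our model, loss variable and pointwise estimate (Lemma~\ref{lem:pointwise}) are those of \citet{vogt2026}, the closest earlier work. \citet{chen2023} and \citet{bozkurt2026} bound the expected loss from intermittent observations, the latter through Lipschitz constants and state-estimation error. \citet{sayedana2024} prove concentration of cumulative reward in fully observed decision processes.

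\textbf{Concentration for Markov Chains} Bernstein inequalities are known under a pseudo-spectral gap \citep{paulin2015}, under a spectral gap with optimal variance proxy \citep{jiang2018}, and under an iterated Poincar\'e inequality \citep{zhu2026}. For a discounted sum along a chain with inverse gap of order $\tau$, a bound of this form gives a deviation of order
\begin{equation}\label{eq:generic}
\sqrt{\frac{\tau\sigma^2}{1-\gamma}\ln\frac1\delta}+\tau C_{\max}\ln\frac1\delta ,
\end{equation}
where $\sigma^2$ is the variance of the one-step loss. We remove $\tau$ from the linear term and from the variance due to outages by using that the loss is nonnegative and dominated by the downtime. The upper half of our Laplace estimate is a Hellinger version of the transportation method of \citet{marton1996} and \citet{samson2000}. Its counterpart for independent nonnegative variables is classical; see \citet{maurer2003}.

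\textbf{Comparison and Lower Bounds} For independent summands, comparisons like Lemma~\ref{lem:compare} come from symmetrization and the contraction principle \citep{kwapien1992}. For chains we use a lower bound on the Laplace transform instead. That bound and the resulting comparison are, to our knowledge, new. The proof integrates an entropy inequality as in Herbst's argument \citep{blm2013}, with the inequality reversed. Its use of maximal correlation follows the variance lower bounds of \citet{sethuraman2005}. The analysis of our extremal example relies on \citet{montgomery1990}.

\section{Sensor Failure Model}\label{sec:model}
A \emph{failure process} is a stationary, irreducible, aperiodic Markov chain $(Z_t)$ on a finite set, together with a mask $M_t\in\{0,1\}^d$ that is a fixed function of $Z_t$. Sensor $i$ works at time $t$ when $M_{t,i}=1$, which has probability $\pi_{x,i}$. We write $\tau_Z$ for the total-variation mixing time of $Z$ at tolerance $1/8$.

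The \emph{two-layer model} of \citet{vogt2026} is a special case. The sensors are partitioned into groups, and we call each sensor and each group a \emph{component}. Component $e$ has a down indicator $D_e(t)\in\{0,1\}$. These indicators are independent stationary two-state chains, with failure probabilities $p^{\rm fail}_e$ and recovery probabilities $p^{\rm rec}_e$. For sensor $i$ in group $j$, the mask is $M_{t,i}=(1-D_i(t))(1-D_j(t))$. The down probability and the persistence of a component are
\[
q_e:=\frac{p^{\rm fail}_e}{p^{\rm fail}_e+p^{\rm rec}_e},\qquad
\rho_e:=|1-p^{\rm fail}_e-p^{\rm rec}_e|<1 .
\]

\section{Theory}
A \emph{system} consists of a Markov decision process (MDP) with discount $\gamma\in(0,1)$, an observation map $h:\mathcal S\to\mathbb R^d$, a policy $\pi$ and an initial law, run together with the failure process. Its state at time $t$ is $S_t$, and the agent sees $M_t\odot h(S_t)$. Let $Q^\pi$ be the action-value function of $\pi$ under full observation, and let $H:=1/(1-\gamma)$.

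\begin{assumption}[Bounded sensor outputs]\label{as:1}
$|h_i(s)|\le B_i$ for every state $s$ and sensor $i$.
\end{assumption}
\begin{assumption}[Policy smoothness]\label{as:2}
In the $1$-Wasserstein distance, $W_1(\pi(\cdot\mid o),\pi(\cdot\mid o'))\le L_\pi\|o-o'\|_1$ for all $o,o'\in\mathbb R^d$.
\end{assumption}
\begin{assumption}[Critic smoothness]\label{as:3}
Each map $a\mapsto Q^\pi(s,a)$ is $L_Q$-Lipschitz.
\end{assumption}
\begin{assumption}[Augmented-chain mixing]\label{as:4}
The pair $(S_t,M_t)$ is a function of a Markov chain $\Xi_t$ on a standard Borel space, and for an integer $\tau\ge1$,
\[
\sup_{\xi,\xi'}\big\|\mathcal L(\Xi_\tau\mid\Xi_0=\xi)-\mathcal L(\Xi_\tau\mid\Xi_0=\xi')\big\|_{\rm TV}\le\tfrac14 .
\]
\end{assumption}
The first three assumptions are those of \citet{vogt2026}. Their fourth requires $(S_t,M_t)$ itself to be a Markov chain with $t_{\rm mix}(1/8)=\tau$, and it implies ours by the triangle inequality. Ours also permits $\Xi_t=(S_t,Z_t)$, which matters because a two-layer mask need not be Markov. We do not require $\Xi$ to be stationary or reversible, nor $S_t$ to be independent of $M_t$.

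\paragraph{Loss variables.}
As in \citet{vogt2026}, set
\[
\Delta_t:=\E_{a\sim\pi(\cdot\mid h(S_t))}Q^\pi(S_t,a)-\E_{a\sim\pi(\cdot\mid M_t\odot h(S_t))}Q^\pi(S_t,a),
\]
\[
X_t:=|\Delta_t|,\qquad S:=\sum_{t\ge0}\gamma^tX_t,\qquad \mu_S:=\E S .
\]
Let $c_i:=L_QL_\pi B_i$ and $C_{\max}:=\sum_ic_i$. The \emph{downtime cost}, its discounted sum and its mean are
\[
Y_t:=\sum_ic_i(1-M_{t,i}),\qquad W:=\sum_{t\ge0}\gamma^tY_t,\qquad m:=\E Y_t=\sum_ic_i(1-\pi_{x,i}).
\]
Given $\gamma$ and the $c_i$, the law of $W$ depends only on the failure process. In the two-layer model, let $w_e$ be the sum of $c_i$ over the sensors that component $e$ disables, and put
\[
v:=\sum_e w_e^2\,q_e\,\frac{1+\rho_e}{1-\rho_e},\qquad \beta:=\max_e\frac{w_e}{1-\rho_e}.
\]

\begin{theorem}[Explicit reward-degradation bound]\label{thm:explicit}
Consider the two-layer model under Assumptions~\ref{as:1}--\ref{as:4}, and let $\delta\in(0,1)$. With probability at least $1-\delta$ we have $S\le\mu_S+\min\{u_1,u_2,C_{\max}H\}$, where
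\[
u_1:=\big(6m\sqrt\tau+8\sqrt v\big)\sqrt{\frac{\ln(2/\delta)}{1-\gamma^2}}+\beta\ln\frac2\delta,
\qquad
u_2:=\frac23C_{\max}\sqrt{\frac{2\tau}{1-\gamma^2}\ln\frac1\delta}.
\]
The mean obeys $\mu_S\le mH$.
\end{theorem}

The new term is $u_1$. The term $u_2$ comes from a standard martingale argument, and we include it so that the theorem implies \eqref{eq:old} for all parameter values. When $(S_t,M_t)$ is stationary and $S_t$ is independent of $M_t$, the mean bound of \citet{vogt2026}, with $\E|h_i(S_0)|$ in place of $B_i$, remains available.

To state the optimal bound, define the deviation of a random variable $F$ at level $\delta$ by
\[
\dev_\delta(F):=\min\{u\ge0:\ \PP(|F-\E F|>u)\le\delta\},
\]
and let
\[
A_\delta:=m\,\min\Big\{\sqrt{\tau H\ln(1/\delta)},\ H\Big\}.
\]

\begin{theorem}[Optimal reward-degradation bound]\label{thm:optimal}
There are universal constants $K<\infty$ and $\delta_0\in(0,\frac12)$ with the following property. Fix any failure process, any values of $\gamma,B_i,L_\pi,L_Q,\tau$, and any $\delta\in(0,\frac12]$. Put $\delta':=\min\{\delta/2,\delta_0\}$.
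\begin{enumerate}
\item[(a)] Every system satisfying Assumptions~\ref{as:1}--\ref{as:4} has
\[
\dev_\delta(S)\le K\big(\dev_{\delta'}(W)+A_\delta\big).
\]
\item[(b)] If $\tau\ge\tau_Z$, some system satisfying these assumptions has
\[
\dev_{\delta'}(S)\ge K^{-1}\big(\dev_\delta(W)+A_\delta\big).
\]
Its state process is finite, stationary and independent of $Z$, and $(S_t,Z_t)$ is irreducible and aperiodic with $t_{\rm mix}(1/8)\le\tau$. If $\dev_\delta(W)\le A_\delta/K$, it also satisfies $\PP(S>\mu_S+A_\delta/K)>\delta'$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation of the bounds.}
Since $\delta_0\delta\le\delta'\le\delta$, the worst-case deviation is $\dev_\delta(W)+A_\delta$, up to universal factors in its size and its level. The first term can be estimated from sensor logs alone. The second is all that the dynamics can add, even if the state reacts to every outage. The condition $\tau\ge\tau_Z$ holds automatically when $\tau$ is the mixing time of $(S_t,Z_t)$. Part (b) also shows that assuming independence of state and mask would not improve the order.

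\paragraph{Dependence on the mask process.}
Suppose that only groups fail, and that there are $g$ groups of equal weight with common parameters $q$ and $\rho$. Then
\[
m=qC_{\max},\qquad v=\frac{q(1+\rho)}{g(1-\rho)}C_{\max}^2,\qquad\beta=\frac{C_{\max}}{g(1-\rho)} .
\]
Relative to \eqref{eq:old}, the $\sqrt\tau$ term gains a factor of order $q$. The other terms involve the outage time scale $1/(1-\rho)$ in place of $\tau$, and they decrease with the number of groups.

\paragraph{Comparison with earlier bounds.}
Take one sensor in one group, with $p^{\rm fail}_e=1-p^{\rm rec}_e=1/n$ for both components. Let $C_{\max}=1$, $\tau=n$ and $H=n^2$, and fix $\delta$. Then $m$ and $v$ have order $1/n$, and $\beta=1$. The bounds on $S-\mu_S$ have the following orders.
\begin{center}
\begin{tabular}{lc}
\hline
Bound \eqref{eq:old} of \citet{vogt2026} & $n^{3/2}$\\
Bernstein form \eqref{eq:generic} & $n$\\
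Pathwise bound $S-\mu_S\le W$ & $n$\\
Theorem~\ref{thm:explicit} & $n^{1/2}$\\
\hline
\end{tabular}
\end{center}
A sharper variance proxy would not help in \eqref{eq:generic}, because its linear term already has order $n$.

\paragraph{Agents with a history buffer.}
Consider an agent that stores its last $L$ masked observations and masks, starting with a full buffer. It feeds $\pi$ the latest stored reading of each sensor, or zero if there is none. Define $X_t$ with this input in place of $M_t\odot h(S_t)$. Suppose that $h_i(S_t)$ changes by at most $\eta_i$ per step. The input error in coordinate $i$ is then at most $k\eta_i$ if the sensor last worked $k<L$ steps ago, and at most $B_i$ otherwise. Redefine $Y_t$ as $L_QL_\pi$ times the sum of these bounds, so that again $0\le X_t\le Y_t$.

If the chain in Assumption~\ref{as:4} also determines the buffer, Lemma~\ref{lem:compare} gives Theorem~\ref{thm:optimal}(a) with the new $W$ and $m$. Suppose also that a failed sensor returns at the next step with probability at least $p>0$, whatever the value of $Z_t$. It has then been down for $k\ge1$ steps or more with probability at most $(1-\pi_{x,i})(1-p)^{k-1}$, so
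\[
m\le L_QL_\pi\sum_i(1-\pi_{x,i})\Big(\frac{\eta_i}{p}+B_i(1-p)^{L-1}\Big).
\]
Thus, at a given $\tau$, the contribution of the sensor range $B_i$ to the mean bound $mH$ and to $A_\delta$ decays exponentially in the buffer length.

\section{Discussion}
A slowly mixing state can make outages costly for a long stretch, but it cannot create outages. Over $\tau$ steps it can shift the loss by about $m\tau$ unless the downtime is itself unusual. This is why $\tau$ appears only next to $m$.

The results have limits. The constants in Theorem~\ref{thm:optimal} are far from optimized, so Theorem~\ref{thm:explicit} is the one to evaluate numerically. Optimality refers to the two-sided deviation in the worst system with given constants, and a particular system may fluctuate less. Under heavy dropout, as in the experiments of \citet{vogt2026}, $m$ is comparable to $C_{\max}$. Part (b) then shows that the square-root term in \eqref{eq:old}, capped at $C_{\max}H$, already has the right order.

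\section{Conclusion}
We identified the worst-case order of the fluctuation in reward degradation under Markov sensor failures. It is the sum of a term determined by the downtime and a term in which the mixing time multiplies only the mean downtime cost. For the two-layer model, the upper bound is explicit in the failure and recovery probabilities.

\appendix
\section{Appendix}

\subsection{Laplace Transforms of Nonnegative Sums}
Let $\Xi$ satisfy Assumption~\ref{as:4}, and let $\PP$ be its law. To avoid boundary cases, set $\Xi_t$ equal to a constant for $t<0$. The \emph{Dobrushin coefficient} of a kernel is the supremum of the total-variation distance between two of its rows. It is submultiplicative, so the kernel from $\Xi_t$ to $\Xi_{t+n\tau}$ has coefficient at most $4^{-n}$ for every $t\in\mathbb Z$.

We use the Hellinger metric, $\hel(\mu,\nu)^2:=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It does not increase when passing to marginals, and $\hel(\mu,\nu)^2\le\KL(\mu\|\nu)$. The first lemma is due to \citet{cohen1998}; see \citet[Theorem 1 and Eq.~(9)]{polyanskiy2015}. Its two parts are the Hellinger and $\chi^2$ cases of the contraction of $f$-divergences.

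\begin{lemma}[Dobrushin contraction]\label{lem:dob}
Let a kernel $T$ have Dobrushin coefficient at most $\eta$.
\begin{enumerate}
\item[(i)] $\hel(\mu T,\nu T)^2\le\eta\,\hel(\mu,\nu)^2$ for all probability measures $\mu,\nu$.
\item[(ii)] If $A$ has any law and $B$ has conditional law $T(A,\cdot)$, then for bounded $f$ and $g$,
\[
\Var(\E[f(A)\mid B])\le\eta\Var f(A),\qquad \Var(\E[g(B)\mid A])\le\eta\Var g(B).
\]
\end{enumerate}
\end{lemma}

For $k\in\mathbb Z$, let $I_k:=\{k\tau,\dots,(k+1)\tau-1\}$ be the $k$th block of times, and let $t_k$ be its last element.

\begin{lemma}[Hellinger bound over windows]\label{lem:window}
Let $\nu$ have a bounded density with respect to $\PP$ that depends on finitely many coordinates. Fix an integer $n\ge0$. Let $\hel_k$ be the Hellinger distance between the marginals of $\nu$ and $\PP$ on the window $J_k:=\{t_{k-n-1}\}\cup I_{k-n}\cup\dots\cup I_{k+n}$. Then
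\[
\sum_{k\in\mathbb Z}\hel_k^2\le\big(2+\sqrt{2n+1}\big)^2\KL(\nu\|\PP).
\]
\end{lemma}
\begin{proof}
A subscript $\le t$ denotes the marginal on times up to $t$. The numbers
\[
\kappa_k:=\KL(\nu_{\le t_k}\|\PP_{\le t_k})-\KL(\nu_{\le t_{k-1}}\|\PP_{\le t_{k-1}})
\]
are nonnegative and sum to $\KL(\nu\|\PP)$. Let $\nu^{(j)}$ follow $\nu$ up to time $t_j$ and the transitions of $\PP$ afterwards. For $j<k$, the chain rule gives
\begin{equation}\label{eq:chain}
\hel\big(\nu_{\le t_k},\nu^{(j)}_{\le t_k}\big)^2\le\KL\big(\nu_{\le t_k}\|\nu^{(j)}_{\le t_k}\big)=\kappa_{j+1}+\dots+\kappa_k .
\end{equation}
Let $e_k$ be the Hellinger distance between the laws of $\Xi_{t_k}$ under $\nu$ and $\PP$, so $e_k=0$ for $k<0$. The triangle inequality through $\nu^{(k-1)}$, with \eqref{eq:chain} and Lemma~\ref{lem:dob}(i), gives $e_k\le\sqrt{\kappa_k}+e_{k-1}/2$. Hence $e_k\le\sum_{j\ge0}2^{-j}\sqrt{\kappa_{k-j}}$ and $\|e\|_2\le2\sqrt{\KL(\nu\|\PP)}$.

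On $J_k$, the laws $\nu^{(k-n-1)}$ and $\PP$ have the same conditional distribution given the first coordinate. Their distance on $J_k$ is therefore $e_{k-n-1}$. By \eqref{eq:chain},
\[
\hel_k\le e_{k-n-1}+\Big(\sum_{|j-k|\le n}\kappa_j\Big)^{1/2}.
\]
Taking $\ell_2$ norms in $k$ finishes the proof.
\end{proof}

A \emph{nonnegative sum} is a variable $F=\sum_{t\ge0}f_t(\Xi_t)$ with $f_t\ge0$ and $\sum_t\sup f_t<\infty$. Write $F_k:=\sum_{t\in I_k}f_t(\Xi_t)$, with $F_k=0$ for $k<0$. For $\lambda\ge0$ define
\[
\Lambda_F(\lambda):=\ln\E e^{-\lambda(F-\E F)},\qquad
\psi_F(\lambda):=\sum_k\E\frac{(\lambda F_k)^2}{1+\lambda F_k},\qquad
\alpha_F^2:=\sum_k(\E F_k)^2 .
\]
Since $x^2/(1+x)$ increases on $[0,\infty)$, the quantity $\psi_F$ is monotone in the summands $f_t$. Also $\psi_F(c\lambda)\le c^2\psi_F(\lambda)$ for $c\ge1$.

\begin{lemma}[Two-sided Laplace estimate]\label{lem:laplace}
For every nonnegative sum $F$ and every $\lambda>0$,
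\[
\frac{\psi_F(\lambda)}{500}-\frac{\lambda^2\alpha_F^2}{10}\ \le\ \Lambda_F(\lambda)\ \le\ 9\,\psi_F(\lambda).
\]
\end{lemma}
\begin{proof}
By dominated convergence we may assume that only finitely many $f_t$ are nonzero. Let $\nu_s$ have density $e^{-sF}/\E e^{-sF}$ with respect to $\PP$. Then
\begin{equation}\label{eq:KL}
\KL(\nu_s\|\PP)=s(\E F-\E_{\nu_s}F)-\Lambda_F(s)=s\Lambda_F'(s)-\Lambda_F(s).
\end{equation}

\smallskip\noindent\textit{Step 1: the upper bound.}
For $p,q,x\ge0$ we have $2\sqrt{pq}\le p/(1+x)+q(1+x)$, which rearranges to
\[
(p-q)x\le(\sqrt p-\sqrt q)^2+p\,\frac{x^2}{1+x}.
\]
Take $x=9\lambda F_k$, and let $p$ and $q$ be densities of the marginals of $\PP$ and $\nu_\lambda$ on $I_k$. Integrate, sum over $k$, and use Lemma~\ref{lem:window} with $n=0$:
\[
9\lambda(\E F-\E_{\nu_\lambda}F)\le9\KL(\nu_\lambda\|\PP)+\psi_F(9\lambda).
\]
By \eqref{eq:KL}, $\Lambda_F(\lambda)\le\psi_F(9\lambda)/9\le9\psi_F(\lambda)$.

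\smallskip\noindent\textit{Step 2: the tilt is visible in each window.}
Fix $s>0$, and take $\nu=\nu_s$ and $n=5$ in Lemma~\ref{lem:window}. Let $\partial_k:=(\Xi_{t_{k-6}},\Xi_{t_{k+5}})$ be the states at the two ends of $J_k$. Put
\[
\varphi_k:=\exp\Big(-\frac s2\sum_{|j-k|\le5}F_j\Big),\qquad U_k:=1-\varphi_k,\qquad V_k:=1-e^{-sF_k/2}.
\]
Then $0\le V_k\le U_k\le\sum_{|j-k|\le5}V_j$. By the Markov property, the conditional law of the path outside $J_k$, given the path on $J_k$, depends only on $\partial_k$. So the marginal of $\nu_s$ on $J_k$ has density $(g_k(\partial_k)\varphi_k)^2$ with respect to that of $\PP$, for some $g_k\ge0$. Minimizing over the value of $g_k$ given $\partial_k$, and using $0<\varphi_k\le1$, we obtain
\begin{equation}\label{eq:visible}
\hel_k^2=\E(1-g_k(\partial_k)\varphi_k)^2
\ge\E\,\frac{\Var(\varphi_k\mid\partial_k)}{\E[\varphi_k^2\mid\partial_k]}
\ge\E\Var(U_k\mid\partial_k).
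\end{equation}

\smallskip\noindent\textit{Step 3: the ends reveal little about the middle block.}
Write $\partial_k=(A,B)$. We have $\E[V_k\mid A]=\E\big[\E[V_k\mid\Xi_{t_{k-1}}]\mid A\big]$, so Lemma~\ref{lem:dob}(ii) gives
\[
\Var(\E[V_k\mid A])\le4^{-5}\Var V_k .
\]
Similarly, $\E[V_k\mid A,B]=\E\big[\E[V_k\mid A,\Xi_{t_k}]\mid A,B\big]$. Conditioning on $A$ does not change the kernel from $\Xi_{t_k}$ to $B$. The same lemma, applied conditionally on $A$, gives
\[
\Var\big(\E[V_k\mid A,B]\,\big|\,A\big)\le4^{-5}\Var(V_k\mid A).
\]
Set $r_k:=(\E V_k^2)^{1/2}$ and $\bar r_k:=\E V_k$. By the law of total variance,
\begin{equation}\label{eq:ends}
\big\|\E[V_k\mid\partial_k]-\bar r_k\big\|_{L^2}\le\frac{\sqrt2}{32}\,r_k .
\end{equation}

\smallskip\noindent\textit{Step 4: a lower bound on the entropy.}
By \eqref{eq:visible} and Cauchy--Schwarz, and then by $U_k\ge V_k\ge0$ and \eqref{eq:ends},
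\[
\hel_kr_k\ \ge\ \E[U_kV_k]-\E\big[U_k\,\E[V_k\mid\partial_k]\big]
\ \ge\ r_k^2-\bar r_k\sum_{|j-k|\le5}\bar r_j-\frac{\sqrt2}{32}\,r_k\sum_{|j-k|\le5}r_j .
\]
Sum over $k$. Each inner sum has $11$ terms and $11\sqrt2/32<1/2$, so
\[
\tfrac12\|r\|_2^2-11\|\bar r\|_2^2\le\sum_k\hel_kr_k\le\tfrac14\|r\|_2^2+\sum_k\hel_k^2 .
\]
Lemma~\ref{lem:window} bounds the last sum by $29\KL(\nu_s\|\PP)$, since $(2+\sqrt{11})^2<29$. Moreover $sF_k/(2+sF_k)\le V_k\le sF_k/2$. Therefore
\[
\frac{\KL(\nu_s\|\PP)}{s^2}\ge\frac1{116}\sum_k\E\frac{F_k^2}{(2+sF_k)^2}-\frac{11}{116}\alpha_F^2 .
\]

\smallskip\noindent\textit{Step 5: integrate.}
By \eqref{eq:KL}, the left side is the derivative of $\Lambda_F(s)/s$, and $\Lambda_F(s)/s\to0$ as $s\downarrow0$. For $x\ge0$,
\[
\lambda\int_0^\lambda\frac{x^2\,ds}{(2+sx)^2}=\frac{(\lambda x)^2}{2(2+\lambda x)}\ge\frac14\,\frac{(\lambda x)^2}{1+\lambda x}.
\]
Hence $\Lambda_F(\lambda)\ge\psi_F(\lambda)/464-\frac{11}{116}\lambda^2\alpha_F^2$, which implies the lower bound.
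\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}
We need two more lemmas. The first is from \citet{vogt2026}.

\begin{lemma}[Pointwise bound]\label{lem:pointwise}
$0\le X_t\le L_QL_\pi\sum_i(1-M_{t,i})|h_i(S_t)|\le Y_t\le C_{\max}$.
\end{lemma}
\begin{proof}
Integrals of an $L_Q$-Lipschitz function under two laws differ by at most $L_Q$ times their $W_1$ distance. By Assumption~\ref{as:2}, that distance is at most $L_\pi\|h(S_t)-M_t\odot h(S_t)\|_1$. Assumption~\ref{as:1} gives the rest.
\end{proof}

Thus $S$, $W-S$ and $W$ are nonnegative sums, and the first two are termwise at most $W$. The second lemma is a two-state variant of the inequality of \citet{jiang2018}, proved directly to obtain the stated constants.

\begin{lemma}[Bernstein bound for one component]\label{lem:twostate}
Let $D(t)$ be a component with parameters $q,\rho$. If $0\le\theta_t\le\theta<1-\rho$ and $\sum_t\theta_t<\infty$, then
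\[
\ln\E\exp\Big(\sum_t\theta_t(D(t)-q)\Big)\le\frac{q(1+\rho)}{2(1-\rho-\theta)}\sum_t\theta_t^2 .
\]
\end{lemma}
\begin{proof}
We may assume that only finitely many $\theta_t$ are nonzero. Let $x_t:=e^{\theta_t}-1$. Since $\PP(D(t+k)=1\mid D(t)=1)\le q+\rho^k$,
\[
\E\prod_t(1+x_tD(t))\le1+\sum_{j\ge1}\ \sum_{s_1<\dots<s_j}qx_{s_1}\prod_{i=2}^j(q+\rho^{s_i-s_{i-1}})x_{s_i}.
\]
Expand the products, and cut the sequence $s_1,\dots,s_j$ wherever the factor $q$ is chosen. Each term becomes a product of weights $\omega(I):=q\rho^{\max I-\min I}\prod_{t\in I}x_t$ over a family of disjoint nonempty sets $I$, where $0^0=1$. Different terms give different families. So the right side is at most $\prod_I(1+\omega(I))\le\exp\sum_I\omega(I)$. Grouping the sets by their smallest and largest elements, and using Cauchy--Schwarz,
\[
\sum_I\omega(I)\le q\sum_tx_t+q\sum_{s<t}x_sx_t\,\rho^{t-s}e^{\theta(t-s-1)}
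\le q\sum_tx_t+\frac{q\rho}{1-\rho e^\theta}\sum_tx_t^2 .
\]
Comparison of power series gives $e^\theta\le1/(1-\theta)$ and $x_t\le\theta_t/(1-\theta/2)$, so that $x_t^2\le\theta_t^2/(1-\theta)$. The last term above is thus at most $q\rho\sum_t\theta_t^2/(1-\rho-\theta)$. Finally,
\[
x_t-\theta_t\le\frac{\theta_t^2}{2(1-\theta)}\le\frac{(1-\rho)\theta_t^2}{2(1-\rho-\theta)} .
\]
Subtracting $q\sum_t\theta_t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Lemma~\ref{lem:pointwise} gives $S\le C_{\max}H$ and $\mu_S\le mH$, so we may assume $m>0$. The thresholds $u_1$ and $u_2$ are deterministic, and it suffices to treat each separately. Put $\ell:=\ln(2/\delta)$.

\smallskip\noindent\textit{Step 1: the downtime.}
For sensor $i$ in group $j$,
\[
\pi_{x,i}-M_{t,i}=(1-q_i)(D_j(t)-q_j)+(1-D_j(t))(D_i(t)-q_i).
\]
For a set of times $I$, let $W(I):=\sum_{t\in I}\gamma^tY_t$. The identity writes $W(I)-\E W(I)$ as a combination of the variables $D_e(t)-q_e$, $t\in I$, with coefficients in $[0,w_e\gamma^t]$. The coefficients of the groups are deterministic, and those of the sensors depend only on the group chains. Apply Lemma~\ref{lem:twostate} with $\theta=\lambda w_e$, first to the sensors conditionally on the groups and then to the groups. For $0\le\lambda<1/\beta$ this gives
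\[
\ln\E e^{\lambda(W(I)-\E W(I))}\le\frac{\lambda^2v\sum_{t\in I}\gamma^{2t}}{2(1-\lambda\beta)} .
\]
Letting $\lambda\downarrow0$ shows that $\Var W(I)\le v\sum_{t\in I}\gamma^{2t}$. The Chernoff bound for this generating function \citep[Section 2.4]{blm2013} gives
\begin{equation}\label{eq:Wtail}
\PP\Big(W-\E W>\sqrt{2v\ell/(1-\gamma^2)}+\beta\ell\Big)\le\delta/2 .
\end{equation}

\smallskip\noindent\textit{Step 2: the lower tail of $W-S$.}
By Cauchy--Schwarz within each block,
\begin{equation}\label{eq:alpha}
\alpha_W^2=m^2\sum_{k\ge0}\Big(\sum_{t\in I_k}\gamma^t\Big)^2\le\frac{\tau m^2}{1-\gamma^2}.
\end{equation}
With Step 1, $\sum_{k\ge0}\E W(I_k)^2\le\Sigma^2:=(\tau m^2+v)/(1-\gamma^2)$. For $F:=W-S$, Lemma~\ref{lem:laplace} gives $\Lambda_F(\lambda)\le9\psi_W(\lambda)\le9\lambda^2\Sigma^2$. Markov's inequality at $\lambda=\sqrt\ell/(3\Sigma)$ yields
\begin{equation}\label{eq:Ftail}
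\PP\big(\E F-F>6\Sigma\sqrt\ell\big)\le\delta/2 .
\end{equation}

\smallskip\noindent\textit{Step 3: the threshold $u_1$.}
We have $S-\mu_S=(W-\E W)+(\E F-F)$. Combine \eqref{eq:Wtail} and \eqref{eq:Ftail}, and use $6\sqrt{\tau m^2+v}+\sqrt{2v}\le6m\sqrt\tau+8\sqrt v$.

\smallskip\noindent\textit{Step 4: the threshold $u_2$.}
For $0\le r<\tau$, let $T_r:=\sum_{j\ge0}\gamma^{r+j\tau}X_{r+j\tau}$, and form its Doob martingale along the chain $(\Xi_{r+j\tau})_{j\ge0}$. Up to a term determined by the past, the $j$th increment is $\sum_{i\ge j}\gamma^{r+i\tau}\E[X_{r+i\tau}\mid\Xi_{r+j\tau}]$. This function of $\Xi_{r+j\tau}$ has oscillation at most $\gamma^{r+j\tau}C_{\max}\sum_{i\ge0}4^{-i}=\frac43\gamma^{r+j\tau}C_{\max}$. By Hoeffding's lemma,
\[
\ln\E e^{\lambda(T_r-\E T_r)}\le\frac{\lambda^2s_r^2}{2},\qquad s_r^2:=\frac49C_{\max}^2\sum_{j\ge0}\gamma^{2(r+j\tau)} .
\]
Let $s:=\sum_rs_r$. H\"older's inequality with exponents $s/s_r$ gives $\ln\E e^{\lambda(S-\mu_S)}\le\lambda^2s^2/2$. Since $s^2\le\tau\sum_rs_r^2=\frac49C_{\max}^2\tau/(1-\gamma^2)$, the Chernoff bound gives $\PP(S-\mu_S>u_2)\le\delta$.
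\end{proof}

\subsection{Proof of Theorem \ref{thm:optimal}}
From here on, $\delta\in(0,\frac12]$ and $\ell:=\ln(1/\delta)\ge\ln2$. For any $c_0>0$,
\begin{equation}\label{eq:level}
\delta'\le\sqrt{\delta\delta_0/2}<c_0\sqrt\delta\qquad\text{whenever }\delta_0\le c_0^2 .
\end{equation}
We use this for two universal values of $c_0$, and choose $\delta_0$ small enough for both.

\begin{lemma}[Comparison principle]\label{lem:compare}
Let $F=\sum_tf_t(\Xi_t)$ and $G=\sum_tg_t(\Xi_t)$ be nonnegative sums with $f_t\le g_t$ for all $t$. For a universal constant $K$,
\[
\dev_\delta(F)\le K\Big(\dev_{\delta'}(G)+\min\big\{\alpha_G\sqrt\ell,\ \E G\big\}\Big).
\]
\end{lemma}
\begin{proof}
We may assume $\E G>0$. Then $\psi_G$ is continuous and increases from $0$ to $\infty$. Choose $\lambda$ with $\psi_G(\lambda)=\ell/72$, and put $R:=\ell/\lambda$.

\smallskip\noindent\textit{Step 1: reduce to a bound on $R$.}
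Let $F'$ be either $F$ or $G-F$. Lemma~\ref{lem:laplace} gives $\Lambda_{F'}(\lambda)\le9\psi_G(\lambda)=\ell/8$, so
\[
\PP(\E F'-F'>4R)\le e^{-4\ell+\ell/8}\le\delta^3\le\delta/4 .
\]
Also $\E F'-F'\le\E G$ always. The choice $F'=F$ bounds $F-\E F$ from below. The choice $F'=G-F$ bounds it from above, because then $F-\E F=(G-\E G)+(\E F'-F')$. A union bound gives
\begin{equation}\label{eq:reduce}
\dev_\delta(F)\le\dev_{\delta/2}(G)+\min\{4R,\E G\}.
\end{equation}
Note that $\dev_{\delta/2}(G)\le\dev_{\delta'}(G)$. If $\lambda^2\alpha_G^2\ge\ell/7200$, then $R\le85\alpha_G\sqrt\ell$, and the lemma follows.

\smallskip\noindent\textit{Step 2: otherwise $G$ itself fluctuates at scale $R$.}
Suppose $\lambda^2\alpha_G^2<\ell/7200$, and set $\epsilon:=1/72000$. The two sides of Lemma~\ref{lem:laplace} give
\[
\Lambda_G(\lambda)\ge\epsilon\ell,\qquad\Lambda_G(2\lambda)\le36\psi_G(\lambda)=\ell/2 .
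\]
The variable $T:=e^{-\lambda(G-\E G)}-1$ therefore satisfies $\E T\ge\epsilon\ell$ and $\E T^2\le e^{\Lambda_G(2\lambda)}\le\delta^{-1/2}$. Since $\frac12\E T\le\E[T\mathbf 1\{T>\frac12\E T\}]$, Cauchy--Schwarz gives the Paley--Zygmund bound
\[
\PP\big(T>\tfrac12\E T\big)\ge\frac{(\E T)^2}{4\E T^2}\ge\frac{\epsilon^2}{9}\sqrt\delta>\delta',
\]
where the last step is \eqref{eq:level}. On this event,
\[
e^{-\lambda(G-\E G)}>\tfrac12\big(1+e^{\Lambda_G(\lambda)}\big)\ge e^{\Lambda_G(\lambda)/2},
\]
so $\E G-G>\epsilon R/2$. Hence $R\le(2/\epsilon)\dev_{\delta'}(G)$, and \eqref{eq:reduce} finishes the proof.
\end{proof}

The lower bound uses the following theorem of \citet{montgomery1990}.

\begin{lemma}[Lower bound for Rademacher sums]\label{lem:MS}
There is a universal $c\ge1$ such that, for independent uniform signs $\zeta_j$, every nonzero $b\in\ell_2$ and every $x>0$,
\[
\PP\Big(\sum_jb_j\zeta_j>c^{-1}\mathcal K(b,x)\Big)\ge c^{-1}e^{-cx^2},\qquad
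\mathcal K(b,x):=\inf_{b=b'+b''}\big(\|b'\|_1+x\|b''\|_2\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
For part (a), apply Lemma~\ref{lem:compare} with $F=S$ and $G=W$. We have $\E W=mH$. The bound \eqref{eq:alpha} holds for every failure process, and it gives $\alpha_W\le m\sqrt{\tau H}$.

For part (b), the case $m=0$ is trivial, so assume $m>0$. Put $u:=\dev_\delta(W)$ and $c_1:=1/(16c\sqrt{120c})$, with $c$ from Lemma~\ref{lem:MS}.

\smallskip\noindent\textit{Step 1: a family of systems.}
Let the action space be $\mathbb R$, let $h_i\equiv B_i$, and let $\pi(\cdot\mid o)$ be the point mass at $L_\pi\sum_io_i$. Let the state evolve independently of the actions and of $Z$. The reward is $L_Q\,\omega(s)\,a$ for a function $\omega:\mathcal S\to[0,1]$. Then $Q^\pi(s,a)$ equals $L_Q\omega(s)a$ plus a function of $s$. Assumptions~\ref{as:1}--\ref{as:3} hold, and
\[
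X_t=\Delta_t=\omega(S_t)Y_t .
\]
In these systems, $S$ is exactly the return lost to masking.

With one state and $\omega=1$ we get $S=W$, which also attains the mean bound $\mu_S=mH$. If $u>c_1A_\delta/2$, this system proves the claim, because $\dev_{\delta'}(S)\ge u\ge\frac{c_1}{3}(u+A_\delta)$. Assume from now on that $u\le c_1A_\delta/2$. In particular, $u\le mH/2$.

\smallskip\noindent\textit{Step 2: a slowly varying state.}
Let $(\iota_j)_{j\in\mathbb Z}$ be Bernoulli variables of mean $1/(\tau+1)$, and let $(\zeta_j)_{j\in\mathbb Z}$ be uniform signs, all independent of each other and of $Z$. Define
\[
S_t:=(\iota_j\zeta_j)_{t-\tau<j\le t}\in\{-1,0,1\}^\tau .
\]
This chain is stationary, and from any start it reaches its stationary law, which has full support, after $\tau$ steps. As $\tau\ge\tau_Z$, the chain $(S_t,Z_t)$ is irreducible and aperiodic with $t_{\rm mix}(1/8)\le\tau$. So Assumption~\ref{as:4} holds.

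Let $\varepsilon_t$ be the most recent nonzero entry of $S_t$, or $0$ if there is none, and set $\omega(S_t):=(1+\varepsilon_t)/2$. Then $\E\varepsilon_t=0$ and $\E|\varepsilon_t|=1-(1+1/\tau)^{-\tau}\ge\frac12$. Let $b_j\ge0$ be the sum of $\gamma^tY_t$ over the times $t\ge0$ at which the most recent nonzero entry of $S_t$ has index $j$. The sequence $b$ depends only on $Z$ and $\iota$, and
\begin{equation}\label{eq:split}
S-\mu_S=\frac12(W-mH)+\frac12\sum_jb_j\zeta_j .
\end{equation}

\smallskip\noindent\textit{Step 3: few coefficients carry much of the mass.}
Let $n:=\lceil3H\rceil\le4H$, so that $\gamma^n\le e^{-3}<1/20$. By Markov's inequality, $\sum_{t\ge n}\gamma^tY_t>mH/4$ with probability at most $1/5$. Also $|W-mH|\le u$ with probability at least $1/2$. Hence an event determined by $Z$, of probability at least $3/10$, has
\[
W-mH\ge-u,\qquad W':=\sum_{t<n}\gamma^tY_t\ge mH/4 .
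\]
Given $Z$, the variable $\sum_{t<n}\gamma^tY_t|\varepsilon_t|$ lies in $[0,W']$ and has mean at least $W'/2$. It is therefore at least $W'/4$ with conditional probability at least $1/3$.

Let $\mathcal N:=\{j:-\tau<j<n,\ \iota_j=1\}$ and $N:=30\max\{H/\tau,1\}$. The set $\mathcal N$ is independent of $Z$ and $\E|\mathcal N|\le4H/\tau+1\le N/6$, so $|\mathcal N|>N$ with probability at most $1/6$. Altogether there is an event $E$, determined by $Z$ and $\iota$, with $\PP(E)\ge\frac3{10}(\frac13-\frac16)=\frac1{20}$, on which
\[
W-mH\ge-u,\qquad|\mathcal N|\le N,\qquad\sum_{j\in\mathcal N}b_j\ge\sum_{t<n}\gamma^tY_t|\varepsilon_t|\ge\frac{mH}{16}.
\]

\smallskip\noindent\textit{Step 4: apply the Rademacher bound.}
Take $x^2:=\ell/(2c)$. Since $\ell>1/2$, we have $x^2/N\ge\min\{\tau\ell/H,1\}/(120c)$. On $E$, Cauchy--Schwarz on the coordinates in $\mathcal N$ gives
\[
\mathcal K(b,x)\ge\min\Big\{1,\frac x{\sqrt N}\Big\}\sum_{j\in\mathcal N}b_j\ge\frac{A_\delta}{16\sqrt{120c}}=c\,c_1A_\delta .
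\]
Apply Lemma~\ref{lem:MS} conditionally on $Z$ and $\iota$. With \eqref{eq:split}, $u\le c_1A_\delta/2$ and \eqref{eq:level}, it gives
\[
\PP\Big(S-\mu_S>\frac{c_1}{4}A_\delta\Big)\ge\frac{\sqrt\delta}{20c}>\delta' .
\]
Thus $\dev_{\delta'}(S)\ge\frac{c_1}4A_\delta\ge\frac{c_1}8(u+A_\delta)$. Both claims of part (b) follow once $K\ge8/c_1$.
\end{proof}

\begin{remark}[Signed version]
The positive and negative parts of $\Delta_t$ both lie in $[0,Y_t]$. Applying Lemma~\ref{lem:compare} to each shows that the signed loss $S_\Delta:=\sum_t\gamma^t\Delta_t$ satisfies $\dev_{2\delta}(S_\Delta)\le2K(\dev_{\delta'}(W)+A_\delta)$. The systems in part (b) have $\Delta_t\ge0$, so the lower bound holds for $S_\Delta$ too.
\end{remark}

\end{document}
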